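# Superreflexivity and the Optimality of Arbitrary Norm Trust-Region Methods for Well-Conditioned Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of evaluations needed to solve a square system $F(x)=0$ from a remote starting point. We assume that $F'$ is Lipschitz and that $F'$ and its inverse are bounded, the product of the two bounds being $\kappa$. In any pair of norms, a trust-region algorithm reaches the region of quadratic convergence of Newton's method after $O(h)$ evaluations, where $h$ is the Kantorovich number of the starting point. We determine the norms for which this can be improved uniformly in the dimension. Let the domain range over the finite-dimensional subspaces of a Banach space $E$. If $E$ is not superreflexive and $\kappa\ge100$, then every algorithm needs $\Omega(h)$ evaluations, even if it is randomized and receives derivatives of all orders. The same bound holds for the $\ell_1$ norm and for the $\ell_\infty$ norm on $\mathbb R^n$, used for both steps and residuals, when $n\ge h^5$. If $E$ is superreflexive, then $O(h^\alpha)$ evaluations suffice, where $\alpha<1$ depends on $E$ and $\kappa$. Thus, for fixed and sufficiently large $\kappa$, the trust-region algorithm has optimal order exactly when $E$ has no equivalent uniformly convex norm.

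**Key Words:** trust region, Newton's method, evaluation complexity, lower bounds, uniform convexity, superreflexivity, nonlinear systems.

## 1. Introduction

Our subject is the cost of solving the square system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

when the starting point $x_0$ is far from a solution. Given a norm $\|\ \|_a$ for residuals and a norm $\|\ \|_b$ for steps, a trust-region method obtains its step from the subproblem

$$\text{minimize}\quad \|F(x)+F'(x)s\|_a \tag{2a}$$

$$\text{subject to}\quad \|s\|_b\le\delta. \tag{2b}$$

Euclidean norms give the Levenberg-Marquardt method. With the $\ell_1$ or $\ell_\infty$ norm, Problem (2) is a linear program, as in Madsen [13] and in Duff, Nocedal and Reid [8].

El Hallabi and Tapia [9] developed a convergence theory for every pair of norms. Accumulation points are stationary, and near a nonsingular solution the method becomes Newton's method. The choice of norms does not affect these conclusions. Their theory leaves open how long the global phase lasts, whether another method could shorten it, and whether the answer depends on the norms.

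We study these questions under the classical assumptions that, for all $x$ and $z$ and in the induced operator norms,

$$\|F'(x)\|\le M,\qquad \|F'(x)^{-1}\|\le\beta,\qquad \|F'(x)-F'(z)\|\le L\|x-z\|_b. \tag{3}$$

The two scale-invariant parameters are the condition number and the Kantorovich number,

$$\kappa=M\beta,\qquad h=\beta^2L\|F(x_0)\|_a. \tag{4}$$

Newton's method converges quadratically if $h\le1$. For large $h$, a global phase of $O(h)$ steps is known for the modified Gauss-Newton method of Nesterov [17] and for the damped Newton methods of Polyak and Tremba [20]. Better rates are known for monotone equations (see Monteiro and Svaiter [15] and Jiang and Yoon [12]). We assume no monotonicity.

Yudin and Gasnikov [22] recently proved a lower bound of order $h$, in the Euclidean norm, for systems $F:\mathbb R^n\to\mathbb R^m$ whose Jacobian has uniformly full row rank. That class includes underdetermined systems. A square system satisfying (3) is a bi-Lipschitz diffeomorphism and is far more rigid. We know of no published lower bound of order $h$, in any norm, for square systems with bounded $\kappa$.

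We show that such a bound holds precisely for the norms that are not superreflexive. In these norms, which include $\ell_1$ and $\ell_\infty$, no method improves on the algorithm of [9] by more than a constant factor, provided that $\kappa\ge100$ and the dimension is unrestricted. In all other norms, which include $\ell_p$ for $1<p<\infty$, a power of $h$ can be saved for every fixed $\kappa$.

The upper bound is short. It uses the secant predictor of continuation methods [1] and the fact that a Lipschitz curve in a uniformly convex space is nearly affine at most scales. This fact underlies the affine approximation theorem of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [3].

The lower bound is the main contribution. Revealing hidden coordinates one at a time, through a function such as $\min_j(x_j+j)$, is a technique of Nemirovski [16]; see [6] and [7] for later randomized versions. Our new step is to complete a smooth form of that function to a diffeomorphism. Its condition number and second derivative are bounded by absolute constants in a whole family of norms, and a theorem of Brunel and Sucheston [4], [5] produces such a norm inside every space that is not superreflexive. Ostrovskii and Randrianantoanina [19] used the same theorem for metric embeddings. For a related role of Banach space geometry in online convex optimization, see Sridharan and Tewari [21].

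Section 2 defines the problem class and states the main theorem. The cost of the trust-region algorithm is determined in Section 3, and the accelerated algorithm is analyzed in Section 4. Section 5 reviews the Banach space results that we need. The diffeomorphism is constructed in Section 6 and yields the lower bound in Section 7. Section 8 contains a summary and concluding remarks.

## 2. The Problem Class and the Main Theorem

In this section we normalize the problem and define its complexity. Replacing $F(x)$ by $\beta^2L\,F(x_0+x/(\beta L))$ gives $\beta=L=1$ and $x_0=0$ without changing $\kappa$ or $h$.

**Definition 2.1.** Given the two norms, $\mathcal F(\kappa,h)$ is the class of continuously differentiable $F:\mathbb R^n\to\mathbb R^n$ such that, for all $x$ and $z$,

$$\|F'(x)\|\le\kappa,\quad \|F'(x)^{-1}\|\le1,\quad \|F'(x)-F'(z)\|\le\|x-z\|_b,\quad \|F(0)\|_a\le h. \tag{5}$$

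A point $x$ is an *approximate zero* of $F$ if $\|F(x)\|_a\le1$.

By Hadamard's theorem [18, 5.3.10], each such $F$ is a diffeomorphism of $\mathbb R^n$. The mean value inequality, applied to $F$ and to $F^{-1}$, and Taylor's formula give

$$\|x-z\|_b\le\|F(x)-F(z)\|_a\le\kappa\|x-z\|_b, \tag{6a}$$

$$\|F(x+s)-F(x)-F'(x)s\|_a\le\tfrac12\|s\|_b^2. \tag{6b}$$

By (6b), a Newton step replaces a residual norm $f$ by at most $f^2/2$. From an approximate zero, accuracy $\varepsilon$ therefore costs $O(\log\log(1/\varepsilon))$ further steps in every pair of norms.

An *evaluation* returns $F(x)$ and $F'(x)$ at a chosen point. An algorithm may know the norms, $\kappa$ and $h$. Only its evaluations are counted.

**Definition 2.2.** Let $E\ne\{0\}$ be a real Banach space. We denote by $\mathcal C_E(\kappa,h)$ the least $T$ with the following property. Whenever $(\mathbb R^n,\|\ \|_b)$ is isometric to a subspace of $E$ and $\|\ \|_a$ is any norm, some deterministic algorithm finds an approximate zero of every $F\in\mathcal F(\kappa,h)$ with at most $T$ evaluations.

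Recall that a normed space is *finitely representable* in $E$ if its finite-dimensional subspaces embed linearly in $E$ with distortion arbitrarily close to one. The space $E$ is *superreflexive* if every Banach space finitely representable in it is reflexive (James [11]). By Enflo's theorem [10], this holds if and only if $E$ has an equivalent uniformly convex norm.

**Theorem 2.1.** *For every $E$, $\kappa\ge1$ and $h\ge2$ we have $\mathcal C_E(\kappa,h)\le8h$. Moreover:*

(i) *If $E$ is superreflexive, then for every $\kappa\ge1$ there exists $\alpha=\alpha(E,\kappa)<1$ such that*

$$\mathcal C_E(\kappa,h)\le8h^\alpha\qquad\text{for all }h\ge2.$$

(ii) *If $E$ is not superreflexive, then*

$$\mathcal C_E(\kappa,h)\ge\frac{h}{20000}-3\qquad\text{for all }\kappa\ge100,\ h\ge2.$$

The upper bounds are proved in Section 4. Part (ii) follows from the stronger Theorem 7.1. We have not tried to optimize the constants.

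## 3. The Cost of the Trust-Region Algorithm

In this section we show that the worst-case cost of the trust-region algorithm has order $h$ for every $E$. We use the General Trust-Region Algorithm of [9] with the acceptance test given there by (22a).

Fix $0<c_1<c_2<1\le c_3$, $0<c_4<c_5<1$, and positive $\delta_0$ and $\delta_{\min}$, all independent of $h$ in the normalization (5). Write $f=\|F\|_a$, and start from $x=0$ and $\delta=\delta_0$.

STEP 1. Solve (2) for $s$, and compute
$$r=\frac{f(x)-f(x+s)}{f(x)-\|F(x)+F'(x)s\|_a}.$$

STEP 2. If $r<c_1$, choose a new $\delta\in[c_4\|s\|_b,\,c_5\|s\|_b]$ and go to STEP 1.

STEP 3. Replace $x$ by $x+s$. Choose a new $\delta\in[c_4\|s\|_b,\,\max(\delta,c_3\|s\|_b)]$ that is at least $\|s\|_b$ if $r>c_2$ and at most $c_5\|s\|_b$ if $r<c_2$.

STEP 4. Replace $\delta$ by $\max(\delta,\delta_{\min})$ and go to STEP 1.

The radii may be chosen by any deterministic rule based on the evaluations already made.

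**Theorem 3.1.** *Let $h\ge2$. In any pair of norms, the algorithm finds an approximate zero of each $F\in\mathcal F(\kappa,h)$ within $Ch$ evaluations, where $C$ depends only on its parameters. If $\kappa>1/c_2$, then for $n=1$ it needs at least $ch$ evaluations on some $F\in\mathcal F(\kappa,h)$, where $c>0$ depends only on the parameters and $\kappa$.*

*Proof.* Suppose that $f(x)>1$. The Newton step has length at most $f(x)$, and it is the unique solution of (2) when it is feasible. Hence $\|s\|_b\le\min(f(x),\delta)$. A multiple of the Newton step shows that the denominator of $r$ is at least $\min(f(x),\delta)$. By (6b), it follows that $r\ge1-\|s\|_b/2$.

A rejected step therefore has length greater than $2(1-c_1)$, and the radius never falls below

$$\delta_*=\min\{\delta_0,\ \delta_{\min},\ 2c_4(1-c_1)\}.$$

Each accepted step lowers $f$ by at least $c_1\min(1,\delta_*)$, so there are $O(h)$ of them. Each multiplies the radius by at most $\max(c_3,\delta_{\min}/\delta_*)$, while a rejection multiplies it by at most $c_5$. Hence there are also $O(h)$ rejections.

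For the second assertion, decrease $\kappa$ if necessary so that $1/c_2<\kappa<1/c_1$. We construct $F$ along the iterates, beginning with $F(0)=-h$ and $F'(0)=\kappa$. Suppose that $F(x)<-1$ and $F'(x)=\kappa$ at the current iterate. The step is $s=\min(\delta,|F(x)|/\kappa)$, and we define

$$F'(t)=\max\{1,\ \kappa-(t-x),\ \kappa-(x+s-t)\},\qquad x\le t\le x+s.$$

Then $F(x+s)\le0$, $F'(x+s)=\kappa$, and $1/\kappa\le r\le1/\kappa+\kappa/s$. The step is accepted, and $r<c_2$ whenever $s>s_*=\kappa/(c_2-1/\kappa)$. Thus the radius never exceeds $\max(\delta_0,\delta_{\min},c_3s_*)$, and each step lowers $f$ by at most $\kappa$ times this number. Setting $F'=\kappa$ outside the interval traversed gives a member of $\mathcal F(\kappa,h)$. □

Theorems 2.1 and 3.1 together give the following characterization.

**Corollary 3.1.** *Fix $\kappa\ge100$ with $\kappa>1/c_2$. Consider the worst-case cost of the trust-region algorithm over the problems of Definition 2.2. This cost is $O(\mathcal C_E(\kappa,h))$ as $h\to\infty$ if and only if $E$ is not superreflexive.*

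## 4. Acceleration in Uniformly Convex Norms

In this section we prove the upper bounds of Theorem 2.1. The algorithm travels half of the way to its target and then tries to repeat the same displacement. A successful attempt saves work. A failed attempt shows that the path has bent, and uniform convexity limits how often this can happen.

Let $r_k=2^k+2$. The procedure $\mathrm{SOLVE}(x,y,k)$ takes an integer $k\ge2$, a target $y$, and an evaluated point $x$ with $\|F(x)-y\|_a\le r_k$. It returns an evaluated point $x^+$ with $\|F(x^+)-y\|_a\le1$.

STEP 1. If $k\le4$, then as long as $\|F(x)-y\|_a>1$ replace $x$ by
$$x-\frac{F'(x)^{-1}(F(x)-y)}{\|F(x)-y\|_a},$$
and return the last point.

STEP 2. Set $x'=\mathrm{SOLVE}(x,\tfrac12(F(x)+y),k-1)$, and evaluate at $z=2x'-x$.

STEP 3. If $\|F(z)-y\|_a\le r_{k-3}$, return $\mathrm{SOLVE}(z,y,k-3)$.

STEP 4. Otherwise return $\mathrm{SOLVE}(x',y,k-1)$.

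The recursive calls are legitimate because $r_k/2+1=r_{k-1}$.

For a norm $|\ |$ and $0<\varepsilon\le1$, define

$$\omega(\varepsilon)=\inf\Big\{\tfrac12|u|^2+\tfrac12|v|^2-\big|\tfrac12(u+v)\big|^2\ :\ |u|,|v|\le1,\ |u-v|\ge\varepsilon\Big\}. \tag{7}$$

Convexity and the choice $v=0$ show that $0\le\omega(\varepsilon)\le\varepsilon^2/4$.

**Theorem 4.1.** *Let $|\ |$ be any norm with $|x|\le\|x\|_b\le D|x|$, and let $\omega=\omega(1/(8\kappa D))$. Let $F\in\mathcal F(\kappa,h)$ with $h\ge2$, and set $k=\max(2,\lceil\log_2h\rceil)$. Then $\mathrm{SOLVE}(0,0,k)$ finds an approximate zero with at most $8h^{1-\omega/4}$ evaluations.*

The procedure uses neither $\kappa$ nor the auxiliary norm $|\ |$.

*Proof.* Put $g=2(1-\omega/4)$, so that $1.99\le g\le2$. To a call at level $k$ we attach the vector $w=2^{-k-1}(x^+-x)$. By (6a), $\|x^+-x\|_b\le r_k+1\le2^{k+1}$, and so $|w|\le1$. We claim that the call makes at most

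$$g^k\,(4-|w|^2)-1 \tag{8}$$

new evaluations. The proof is by induction on $k$.

If $2\le k\le4$, then by (6b) each step lowers the residual norm by at least $1/2$. The cost is at most $2^{k+1}+2\le3g^k-1$.

If the call returns in STEP 3, its cost is at most $4g^{k-1}+4g^{k-3}-1\le3g^k-1$.

Suppose that it returns in STEP 4. The vectors attached to its two subcalls are $u=2^{-k}(x'-x)$ and $v=2^{-k}(x^+-x')$. Thus $w=\frac12(u+v)$ and $z-x^+=2^k(u-v)$. Since the test in STEP 3 failed, (6a) gives

$$\kappa\|z-x^+\|_b\ge r_{k-3}-1\ge2^{k-3}.$$

Hence $|u-v|\ge1/(8\kappa D)$. By (7), the cost is at most

$$g^{k-1}(8-|u|^2-|v|^2)-1\ \le\ 2g^{k-1}(4-|w|^2-\omega)-1\ \le\ g^k(4-|w|^2)-1.$$

This proves (8). Including the evaluation at the origin, the total is at most $4g^k$. The result follows from $2^k\le2h$ and $\log_2g\le1-\omega/4$. □

*Proof of the upper bounds in Theorem 2.1.* The bound $8h$ follows from $\omega\ge0$. If $E$ is superreflexive, let $|\ |$ be an equivalent uniformly convex norm on $E$. It suffices to show that $\omega(\varepsilon)>0$ for this norm.

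Take $u$ and $v$ as in (7), with $|v|\le|u|=t$. Then $\varepsilon/2\le t\le1$. Uniform convexity gives $\sigma\in(0,1]$, depending only on $\varepsilon$ and the norm, such that $|\frac12(u+v)|\le(1-\sigma)t$.

If $|v|\ge(1-\sigma)t$, the expression in (7) is at least $[(1-\sigma/2)^2-(1-\sigma)^2]t^2\ge\sigma^2t^2/4$. Otherwise it is at least $(|u|-|v|)^2/4\ge\sigma^2t^2/4$. Therefore $\omega(\varepsilon)\ge\sigma^2\varepsilon^2/16$. □

**Remark.** For the $\ell_p$ norm with $1<p\le2$ one has $\omega(\varepsilon)\ge(p-1)\varepsilon^2/4$ (see [2]). Theorem 4.1 then gives the exponent $1-(p-1)/(1024\kappa^2)$.

## 5. Variation Norms and the Brunel-Sucheston Theorem

In this section we describe the norms in which the hard systems will be well conditioned.

We extend each $w\in\mathbb R^n$ by $w_0=w_{n+1}=0$. A *substitution* is a linear map $w\mapsto w\circ\tau=(w_{\tau(1)},\dots,w_{\tau(n')})$, where $\tau:\{1,\dots,n'\}\to\{0,\dots,n+1\}$ is nondecreasing.

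**Definition 5.1.** A *variation norm* $\|\ \|_W$ is a choice of a norm on every $\mathbb R^n$, equal to the absolute value for $n=1$, such that every substitution satisfies

$$\|w\circ\tau\|_W\le\|w\|_W. \tag{9}$$

Two examples are the $\ell_\infty$ norm and half the total variation, $\frac12\sum_{l=0}^n|w_l-w_{l+1}|$. Applying (9) with $n'=1$ and with $n=1$, we obtain

$$|w_i|\le\|w\|_W,\qquad \|e_i+e_{i+1}+\dots+e_j\|_W=1\quad(i\le j). \tag{10}$$

We use two published results. The first is due to Brunel and Sucheston [4], [5]; see also [19, Section 2].

**Theorem 5.1.** *For every nonreflexive Banach space there is a norm $\|\ \|_*$ on the finitely supported real sequences that is finitely representable in the space and has the following properties:*

(i) *it is unchanged when zeros are inserted or deleted;*

(ii) *it does not increase when two adjacent entries are replaced by their sum.*

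The second is a consequence of the characterization of finite cotype by Maurey and Pisier [14].

**Theorem 5.2.** *Let $E$ be a Banach space. Either the spaces $\ell_\infty^n$ embed in $E$ with distortion arbitrarily close to one, or there exist finite $q\ge2$ and $K$ such that all finite families in $E$ satisfy*

$$\Big(\sum_r\|x_r\|^q\Big)^{1/q}\le K\max_{\pm}\Big\|\sum_r\pm x_r\Big\|. \tag{11}$$

**Lemma 5.1.** *If $E$ is not superreflexive, there is a variation norm such that every $(\mathbb R^n,\|\ \|_W)$ embeds in $E$ with distortion at most two.*

*Proof.* Some nonreflexive space is finitely representable in $E$, and finite representability is transitive. Take $\|\ \|_*$ from Theorem 5.1 and set

$$\|w\|_W=\frac{\|(w_0-w_1,\ w_1-w_2,\ \dots,\ w_n-w_{n+1})\|_*}{\|(1,-1)\|_*}.$$

To obtain the differences of $w\circ\tau$, one divides the differences of $w$ into consecutive groups, some possibly empty, and sums each group. Properties (i) and (ii) therefore give (9). □

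## 6. A Well-Conditioned Chain of Shears

In this section we construct the diffeomorphism on which the lower bound rests.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=1-\exp(-\int_0^t\chi)$. Then $\varphi$ vanishes on $(-\infty,1]$, and

$$0\le\varphi'<1,\qquad \varphi''=\chi\,(1-\varphi'),\qquad t-\varphi(t)\le3. \tag{12}$$

Let $N\ge2$. For $1\le i<N$ define a shear of $\mathbb R^N$ by

$$S_i(w)=w-\varphi(w_i-w_{i+1})(e_i+e_{i+1}).$$

It preserves $w_i-w_{i+1}$, so it is a $C^\infty$ diffeomorphism. Set $\Phi_1=I$, $\Phi_j=S_1\circ\dots\circ S_{j-1}$ and $\Phi=\Phi_N$.

Applying the shears in turn, we find that $y=\Phi(w)$ is computed from $m_N=w_N$ by

$$u_i=w_i-m_{i+1},\qquad m_i=w_i-\varphi(u_i),\qquad y_{i+1}=m_{i+1}-\varphi(u_i) \tag{13}$$

for $i=N-1,\dots,1$, and finally $y_1=m_1$.

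**Lemma 6.1.** *Let $w\in\mathbb R^N$ and $y=\Phi(w)$.*

(i) *The vector $\Phi_j(w)-w$ lies in the span of $e_1,\dots,e_j$ and depends only on the differences $w_l-w_{l+1}$ with $1\le l<j$.*

(ii) *If $w_l-w_{l+1}\le1$ for $j\le l<N$, then $\Phi(w)=\Phi_j(w)$.*

(iii) *If $w_{N-1}-w_N\le1$, then $y_1-y_N\le3(N-1)$.*

*Proof.* The shears that make up $\Phi_j$ involve only the first $j$ coordinates and commute with adding a common constant to them. This gives (i). Under the hypothesis of (ii), each of $S_j,\dots,S_{N-1}$ fixes $w$. In (iii) we have $y_N=m_N$, and $m_i-m_{i+1}=u_i-\varphi(u_i)\le3$ for every $i$. □

A product of $N-1$ shears could have a condition number exponential in $N$. The next theorem shows that this product has bounds independent of $N$.

**Theorem 6.1.** *In every variation norm, for every $N\ge2$ and every $w\in\mathbb R^N$,*

$$\|\Phi'(w)-I\|\le4,\qquad \|\Phi'(w)^{-1}-I\|\le4,\qquad \|\Phi''(w)\|\le8. \tag{14}$$

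*Proof.* The shifts $(Rw)_i=w_{i-1}$ and $(\bar Rw)_i=w_{i+1}$ are substitutions. From (13) we obtain

$$y-w=(I+R)(m-w), \tag{15a}$$

$$w-y=(I+\bar R)(m-y). \tag{15b}$$

Put $p_i=\varphi'(u_i)$, and let a dot denote differentiation with respect to $w$ in a direction $s$. Then

$$\dot m_N=s_N,\qquad \dot m_i=(1-p_i)s_i+p_i\dot m_{i+1}. \tag{16}$$

Let $J$ be a random set that contains $N$, and contains each $i<N$ independently with probability $1-p_i$. Let $\tau(i)$ be the least element of $J$ that is at least $i$. The solution of (16) is $\dot m=\mathbb E[s\circ\tau]$. Since $\tau$ is nondecreasing, (9) gives $\|\dot m\|_W\le\|s\|_W$. The first bound now follows from (15a).

For the second bound, observe that (13) also gives $u_i=m_i-y_{i+1}$ and $m_{i+1}=y_{i+1}+\varphi(u_i)$. Hence

$$\dot m_1=\dot y_1,\qquad \dot m_{i+1}=(1-p_i)\dot y_{i+1}+p_i\dot m_i.$$

This is (16) with the order of the indices reversed, so $\dot m$ is also an average of substitutions of $\dot y$. Thus $\|\dot m\|_W\le\|\dot y\|_W$, and (15b) gives $\|s-\dot y\|_W\le4\|\dot y\|_W$.

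For the third bound, differentiate (16) in a second direction $t$. By (12), the mixed derivative $\ddot m$ satisfies

$$\ddot m_N=0,\qquad \ddot m_i=-(1-p_i)\,\gamma_i\,(s_i-\dot m_{i+1})+p_i\ddot m_{i+1}. \tag{17}$$

Here $\gamma_i$ is $\chi(u_i)$ times the derivative of $u_i$ in the direction $t$. By (10) and (16), $|\gamma_i|\le2\|t\|_W$. Set $\gamma_N=0$.

Let $\tau^+(i)$ be the element of $J$ that follows $\tau(i)$, with $\tau^+(i)=N$ if $\tau(i)=N$. For $j<N$, the event $\tau(i)=j$ is independent of $\tau(j+1)$, and $\dot m_{j+1}=\mathbb E[s_{\tau(j+1)}]$. The solution of (17) is therefore

$$\ddot m_i=-\mathbb E\big[\gamma_{\tau(i)}\,(s_{\tau(i)}-s_{\tau^+(i)})\big]. \tag{18}$$

Fix $J$ and regard the vector inside this expectation as a linear function of $\gamma$. If $\gamma$ is a vector of signs, that vector equals $s\circ\tau_1-s\circ\tau_2$. Here $(\tau_1(i),\tau_2(i))$ is $(\tau(i),\tau^+(i))$ when $\gamma_{\tau(i)}=1$, and is the reversed pair otherwise.

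Both $\tau_1$ and $\tau_2$ are nondecreasing. Indeed, they depend on $i$ only through $\tau(i)$, and $\tau(i)<\tau(i')$ implies $\tau^+(i)\le\tau(i')$. So for a vector of signs the norm is at most $2\|s\|_W$. By convexity it is at most $2\|s\|_W\max_j|\gamma_j|$ for every $\gamma$.

It follows from (18) that $\|\ddot m\|_W\le4\|s\|_W\|t\|_W$. By (15a), $\Phi''(w)[s,t]=(I+R)\ddot m$, which completes the proof. □

## 7. The Linear Lower Bound

In this section we hide the coordinates of $\Phi$ in a space of larger dimension. Throughout, $\|\ \|_a=\|\ \|_b$.

We allow more powerful algorithms than in Section 2. A *local algorithm of width $P$* may be randomized and works in rounds. In each round it chooses up to $P$ points and receives the germ of $F$ at each of them, and hence the derivatives of all orders. After its last round it outputs a point.

**Theorem 7.1.** *Let $h\ge60000$ and let $P$ be a positive integer. Let $(\mathbb R^n,\|\ \|_b)$ be either*

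(i) *$\ell_1^n$ or $\ell_\infty^n$, where $n\ge Ph^5$; or*

(ii) *a suitable subspace, depending on $h$ and $P$, of a given Banach space $E$ that is not superreflexive.*

*Then for every local algorithm of width $P$ with at most $h/20000-3$ rounds, there is a $C^\infty$ system $F\in\mathcal F(100,h)$ on which it outputs an approximate zero with probability at most $1/3$.*

The proof uses one definition and three lemmas. The lemmas are proved after the theorem.

**Definition 7.1.** Let $q$ be a positive even integer and let $\zeta>0$. An *$(N,q,\zeta)$ key system* on $(\mathbb R^n,\|\ \|_b)$ consists of:

- a variation norm $\|\ \|_W$, which we use on $\mathbb R^N$;
- independent random *keys* $k_1,\dots,k_N$, each with finitely many values;
- linear maps $U:\mathbb R^n\to\mathbb R^N$ and $V:\mathbb R^N\to\mathbb R^n$ determined by the keys;
- a seminorm $\rho(x)=(\sum_r\lambda_r(x)^q)^{1/q}\le\|x\|_b$, given by finitely many linear forms $\lambda_r$ that do not depend on the keys.

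Writing $d_l(x)=(Ux)_l-(Ux)_{l+1}$ for $1\le l<N$, we require:

(a) $UV=I$, $\|U\|\le2$ and $\|V\|\le1$;

(b) the vectors $Ve_1,\dots,Ve_j$ and the forms $d_1,\dots,d_{j-1}$ depend only on $k_1,\dots,k_j$;

(c) for every $x$ and $1\le j<N$,

$$\sum_{l=j}^{N-1}\mathbb E\big[d_l(x)^q\mid k_1,\dots,k_{j-1}\big]\le\zeta\rho(x)^q. \tag{19}$$

**Lemma 7.1.** *Suppose that an $(N,q,\zeta)$ key system exists. Then for every local algorithm of width $P$ with at most $N-2$ rounds, there is a $C^\infty$ system in $\mathcal F(100,20000N)$ on which it succeeds with probability at most $NP\zeta(400qN)^q$.*

**Lemma 7.2.** *Let $B$ be a positive integer and let $n>NB$. Suppose that $\|\ \|_b$ is the $\ell_1$ norm, or that $\frac12\|x\|_\infty\le\|x\|_b\le\|x\|_\infty$ for all $x$. Then an $(N,2,8N/B)$ key system exists.*

**Lemma 7.3.** *Suppose that $E$ is not superreflexive and satisfies (11) with $q$ even. Then for every $N\ge2$ and $\zeta>0$, some finite-dimensional subspace of $E$ has an $(N,q,\zeta)$ key system.*

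*Proof of Theorem 7.1.* Put $N=\lfloor h/20000\rfloor$, so that the algorithm has at most $N-2$ rounds.

In case (i), take $B=2\cdot10^7N^4P$. Then $NB<Ph^5\le n$. Lemmas 7.1 and 7.2 bound the probability of success by $NP(8N/B)(800N)^2<1/3$.

In case (ii), apply Theorem 5.2. If $E$ contains the spaces $\ell_\infty^n$ almost isometrically, the preceding argument applies. Otherwise (11) holds, and it remains true when $q$ is increased to an even integer. We then apply Lemmas 7.1 and 7.3 with $\zeta$ sufficiently small. □

It remains to prove the three lemmas.

*Proof of Lemma 7.1.* Let $\nu=(1,2,\dots,N)$. By (10), $\|\nu\|_W\le N$. Define

$$\theta(x)=\frac{(1+\rho(x)^q)^{1/q}}{400qN},\qquad w(x)=Ux+\theta(x)\nu, \tag{20a}$$

$$F(x)=x+V\big[\Phi(w(x))-w(x)-6Ne_1\big]. \tag{20b}$$

These functions are $C^\infty$, and

$$w_l(x)-w_{l+1}(x)=d_l(x)-\theta(x)\qquad(1\le l<N). \tag{21}$$

The term $\theta$ keeps the algorithm from exposing the keys by evaluating at very distant points.

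*Bounds on the derivatives.* The function $\Theta=(1+\rho^q)^{1/q}$ is convex and at least one. Hölder's inequality gives $|\Theta'(x)s|\le\rho(s)$ and

$$0\le\Theta''(x)[s,s]\le(q-1)\Theta(x)^{1-q}\sum_r\lambda_r(x)^{q-2}\lambda_r(s)^2\le(q-1)\rho(s)^2.$$

With the Cauchy-Schwarz inequality for the form $\Theta''(x)$, this shows that $\|\theta'\|$ and $\|\theta''\|$ are at most $1/(400N)$.

We have $F'=A+V(\Phi'-I)\nu\,\theta'$, where $A=I+V(\Phi'-I)U$. Since $UV=I$,

$$A^{-1}=I+V\big((\Phi')^{-1}-I\big)U.$$

By Theorem 6.1, $\|A\|\le9$, $\|A^{-1}\|\le9$ and $\|F'-A\|\le1/100$. Also $F''=V\Phi''[w',w']+V(\Phi'-I)\nu\,\theta''$. Consequently

$$\|F'\|\le10,\qquad \|(F')^{-1}\|\le\frac{9}{1-0.09}\le10,\qquad \|F''\|\le8\Big(2+\frac1{400}\Big)^2+\frac1{100}\le33. \tag{22}$$

By (21) and Lemma 6.1(ii), $F(0)=-6NVe_1$, so $\|F(0)\|_a\le6N$. The rescaled system $3300\,F(x/330)$ therefore belongs to $\mathcal F(100,20000N)$. It suffices to bound the probability that the algorithm, applied to $F$, outputs a point with $\|F(x)\|_a\le N/2$.

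*Points with small residual.* We claim that

$$\|F(x)\|_a\le N/2\quad\text{implies}\quad d_{N-1}(x)>1+\theta(x). \tag{23}$$

By (22) and Hadamard's theorem, $F^{-1}$ has Lipschitz constant at most ten. A point as in (23) thus has $\|x\|_b\le65N$, and so $\theta(x)\le1$. Moreover

$$UF(x)=\Phi(w(x))-\theta(x)\nu-6Ne_1.$$

If the conclusion of (23) failed, then (21) and Lemma 6.1(iii) would give

$$(UF(x))_1-(UF(x))_N\le3(N-1)+(N-1)-6N<-2N.$$

By (10) and (a), the left side has absolute value at most $4\|F(x)\|_a\le2N$. This contradiction proves (23).

*The run of the algorithm.* Fix the random choices of the algorithm, and let $T\le N-2$ be its number of rounds. Define $F_j$ by (20b) with $\Phi_j$ in place of $\Phi$. By Lemma 6.1(i), (21) and (b), the function $F_j$ depends only on $k_1,\dots,k_j$.

Consider an auxiliary run in which round $j$ is answered with $F_j$. On inconsistent answers we let the algorithm continue in any fixed way. We regard its output as the single point of round $T+1$. The points of round $j$ then depend only on $k_1,\dots,k_{j-1}$.

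Call a point $x$ of round $j$ *uninformative* if

$$d_l(x)<1+\theta(x)\qquad\text{for }j\le l<N. \tag{24}$$

By (19) and Markov's inequality, a given point fails to be uninformative with conditional probability at most $\zeta\rho(x)^q/\theta(x)^q\le\zeta(400qN)^q$. There are at most $NP$ points. Hence all are uninformative, except with probability at most $NP\zeta(400qN)^q$.

Suppose that all are uninformative. Condition (24) is open, so Lemma 6.1(ii) shows that $F=F_j$ near each point of round $j$. By induction on $j$, the actual run coincides with the auxiliary run. Since $T+1\le N-1$, the output satisfies (24) for $l=N-1$. By (23), its residual norm exceeds $N/2$.

Averaging over the random choices of the algorithm, we obtain a value of the keys for which the stated bound holds. □

*Proof of Lemma 7.2.* Choose $N$ disjoint blocks of $B$ coordinates each.

Suppose first that $\frac12\|x\|_\infty\le\|x\|_b\le\|x\|_\infty$. Let $\|\ \|_W$ be the $\ell_\infty$ norm. Let $k_i\in\mathbb R^n$ have independent uniform signs in block $i$ and zeros elsewhere. Set

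$$Ve_i=k_i,\qquad (Ux)_i=\frac{k_i^Tx}{B},\qquad \rho(x)^2=\frac1{4NB}\sum_rx_r^2,$$

where the sum runs over the $N$ blocks. Then $\rho(x)\le\|x\|_b$, and (a) and (b) hold. For $l\ge j$, the form $d_l$ is independent of $k_1,\dots,k_{j-1}$. Each block occurs in at most two of these forms. The left side of (19) is therefore at most $2B^{-2}\sum_rx_r^2=(8N/B)\rho(x)^2$.

Now let $\|\ \|_b$ be the $\ell_1$ norm, and let $\|\ \|_W$ be half the total variation. Let $k_i$ be a uniformly random coordinate of block $i$, and let $k_0$ be a fixed coordinate outside the blocks. Set

$$Vw=\frac12\sum_{l=0}^N(w_l-w_{l+1})e_{k_l},\qquad (Ux)_i=\sum_{l=i}^Nx_{k_l}-\sum_{l=0}^{i-1}x_{k_l},\qquad \rho(x)=\|x\|_2.$$

The map $V$ is an isometry, and telescoping gives $UV=I$. Each nonzero column of $U$ is a vector of signs with at most one change of sign, so its $W$-norm is at most two. This proves (a).

Since $Ve_j=\frac12(e_{k_j}-e_{k_{j-1}})$ and $d_l(x)=2x_{k_l}$, condition (b) holds. The left side of (19) is at most $(4/B)\rho(x)^2$, which gives (c). □

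*Proof of Lemma 7.3.* Take the variation norm of Lemma 5.1, an integer $B\ge2$, and $n=B^N$. Identify $\mathbb R^n$ with a subspace of $E$ so that

$$\tfrac12\|x\|_W\le\|x\|_b\le\|x\|_W. \tag{25}$$

We first show that any indices $j_1<j_1'<j_2<j_2'<\cdots$ in $\{1,\dots,n\}$ satisfy

$$\sum_r(x_{j_r}-x_{j_r'})^q\le(8K)^q\|x\|_b^q. \tag{26}$$

For any choice of signs, the vector $\sum_r\pm(x_{j_r}-x_{j_r'})e_r\in\mathbb R^n$ is the difference of two substitutions of $x$. Its $b$-norm is thus at most $2\|x\|_W\le4\|x\|_b$. Since $\|e_r\|_b\ge1/2$, inequality (26) follows from (11).

Let the keys be uniform on $\{1,\dots,B-1\}$. Put $i_0=0$ and

$$i_l=\sum_{r=1}^lk_rB^{N-r}\qquad(1\le l\le N),$$

so that $0<i_1<\dots<i_N<n$. Define $(Ux)_l=x_{i_l}$. Define $(Vw)_i=w_l$ for $i_{l-1}<i\le i_l$, and $(Vw)_i=0$ for $i>i_N$.

Both maps are substitutions and $UV=I$, so (a) follows from (9) and (25). Condition (b) holds because $i_1,\dots,i_j$ depend only on the first $j$ keys.

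The form $d_l(x)=x_{i_l}-x_{i_{l+1}}$ depends on $k_1,\dots,k_{l+1}$. Let $Q_l(x)$ be the sum of $d_l(x)^q$ over all values of these keys.

Fix $k_{l+1}$. As $(k_1,\dots,k_l)$ varies, the intervals $[i_l,i_{l+1}]$ are disjoint, because they begin at distinct multiples of $B^{N-l}$ and have length less than $B^{N-l}$. Hence (26) gives $Q_l(x)\le(B-1)(8K)^q\|x\|_b^q$. We may therefore take

$$\rho(x)^q=\frac1{N(B-1)(8K)^q}\sum_{l=1}^{N-1}Q_l(x).$$

For $l\ge j$, the conditional expectation in (19) averages over $k_j,\dots,k_{l+1}$, which are at least two keys. It is thus at most $Q_l(x)/(B-1)^2$. So (19) holds as soon as $N(8K)^q/(B-1)\le\zeta$, which is true for large $B$. □

**Remark.** A key system passes from a subspace to the whole space if the subspace is the range of a projection of norm one. One simply composes $U$ and $\rho$ with the projection. Projecting onto the diagonal shows that Theorem 7.1(i) also holds for the spectral norm and the nuclear norm on $n\times n$ matrices.

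**Remark.** Let $1<p\le2$ and $n=\lceil h^5\rceil$. If $n^{1-1/p}\le2$, the $\ell_p$ and $\ell_1$ norms on $\mathbb R^n$ differ by at most a factor of two. Theorem 7.1(i) and the normalization of Section 2 then give $\mathcal C_{\ell_p}(400,16h)\ge h/20000-3$. Compare this with the Remark in Section 4. For fixed $\kappa\ge400$ and $p\to1$, the range in which the cost is linear ends when $\log h$ has order $1/(p-1)$.

## 8. Summary and Concluding Remarks

The theory of El Hallabi and Tapia gives the trust-region algorithm the same convergence properties in all norms, and Theorem 3.1 gives it the same worst-case order of cost. The difficulty of the problem itself depends on the norm.

For square systems with Lipschitz Jacobian and a fixed condition number $\kappa\ge100$, we have shown that the dimension-independent cost of the global phase falls into one of two cases. In a space that is not superreflexive it is proportional to $h$. Randomization, higher derivatives and any fixed number of parallel evaluations do not change this order. In a superreflexive space the cost is at most a multiple of a smaller power of $h$.

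Several limitations should be noted.

- The lower bound needs a dimension that grows with $h$. This is unavoidable, since Theorem 2.1(i) applies to every finite-dimensional space. We have not determined the least dimension needed.
- For a general space $E$, the hard systems are defined on subspaces of $E$. We do not know whether they can always be defined on all of $E$.
- The exponent in Theorem 4.1 is very close to one. We do not claim that it is optimal or that the algorithm is faster in practice.
- The lower bound does not cover the mixed choice of Duff, Nocedal and Reid, with $\ell_1$ residuals and $\ell_\infty$ steps. For that pair $\kappa$ is at least of order $\sqrt n$, the Banach-Mazur distance between the two spaces, so it cannot remain bounded as the dimension grows.

The main remaining question is the best exponent in the superreflexive case and its dependence on $\kappa$ and on the geometry of $E$.
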